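# The hidden LASSO penalty of block coordinate descent in a quantile model with a diverging number of factor levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantile model with grouped explanatory variables and a factor having $N$ levels, each observed $T$ times. The adaptive elastic-net group quantile estimator has the oracle property in this model. We ask whether the same is true of the vector that block coordinate descent returns. We show that the algorithm adds a LASSO-type penalty of its own, centred at its starting point, which no number of iterations removes. When $T\to\infty$ we find the first-order expansion of the output, uniformly in the number of iterations. From a fixed starting point, the output is asymptotically equivalent to the estimator if and only if $N/T\to0$. When $T$ is fixed, the iterates can neither enter nor leave a ball around the true parameter. A change in one line of the algorithm restores the oracle property. As an application, Tukey's median polish of a long table is inconsistent for all unequal column effects when the number of columns is odd, and is equivalent to least absolute deviations when it is even.

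## 1. Introduction

### 1.1 Motivation and state of the art

Ciuperca (2018) introduced the adaptive elastic-net group quantile estimator and studied its oracle property when the number of coefficients is of order $n^c$. Her motivating example is the analysis of variance. For the computation she proposes groupwise updates and refers to the theory of block coordinate descent of Tseng (2001). That theory gives a global minimizer when the non-differentiable part of a convex objective is separable across blocks. The quantile loss is not separable. It is therefore natural to ask what block descent estimates in an analysis of variance model, and whether its output has the oracle property.

Coordinate descent for the absolute loss is known to be able to stop at a non-optimal point (Li and Arce, 2004; Wu and Lange, 2008). Kim and Basu (2025) observe this for penalized quantile regression and perturb the iterates. Naik and Kundu (2026) obtain convergence by verifying Tseng's regularity condition under an additional hypothesis. Other authors avoid the difficulty by smoothing the loss (Yi and Huang, 2017) or by using ADMM (Kou et al., 2026).

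In a two-way table, block descent for the median loss is the median polish of Tukey (1977), which is part of the RMA method for microarrays (Irizarry et al., 2003). Siegel (1983), Kemperman (1984) and Fink (1988) study, for a given table, its failure to reach the least absolute deviations fit. Giorgi et al. (2010) report empirical artifacts of median polish that depend on parity. To our knowledge, none of these works determines the statistical error of the point at which the algorithm ends.

### 1.2 Contribution of the present paper

We study exact minimization over two blocks: the factor effects, and all the remaining coefficients. After the first block is updated, one residual in each level is zero. These $N$ residuals penalize any move of the second block. We identify this penalty and prove that its effect is permanent.

For $N=n^c$, the output is equivalent to the estimator exactly when $c<1/2$, although the estimator itself needs no such restriction. We then give a modification which is valid for every $c\le1$. Throughout, the errors are i.i.d. and the number of variables other than the factor is fixed. We do not analyse the closed-form update printed in Ciuperca (2018), which is not an exact block minimization.

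Section 2 gives the model and the assumptions. Section 3 states the asymptotic results, and Section 4 presents the modified algorithm. Section 5 treats two examples. The proofs are in Section 6.

## 2. Model

We observe
$$
Y_{it}=\alpha_i^0+x_{it}^\top\beta^0+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\quad n=NT .
$$
The $\alpha_i^0$ are arbitrary and the $x_{it}$ are deterministic. The fixed vector $\beta^0=(\beta^0_1,\dots,\beta^0_g)$ consists of $g$ groups of size $p$, and $\mathcal A^0=\{j:\beta_j^0\ne0\}$ is nonempty. For $\tau\in(0,1)$ and $\rho_\tau(r)=r(\tau-1\{r<0\})$, put
$$
E_n(\alpha,\beta)=\sum_{i,t}\rho_\tau(Y_{it}-\alpha_i-x_{it}^\top\beta)+P_n(\beta),\qquad
P_n(\beta)=\lambda_{1n}\sum_j\widetilde\omega_j\|\beta_j\|+\lambda_{2n}\|\beta\|^2 .
$$
The adaptive elastic-net group quantile estimator $\widehat\beta$ is the $\beta$-component of a minimizer of $E_n$.

Let $k=\lceil\tau T\rceil$, and let $\alpha_i(\beta)$ be the $k$th smallest of the numbers $Y_{it}-x_{it}^\top\beta$, $t\le T$. The vector $\alpha(\beta)$ minimizes $E_n(\cdot,\beta)$, and it is the only minimizer unless $\tau T$ is an integer. *Block descent* from $b$ is the sequence
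$$
\beta^{(0)}=b,\qquad \beta^{(l+1)}\in\operatorname*{arg\,min}_\beta E_n\big(\alpha(\beta^{(l)}),\beta\big). \tag{1}
$$
We call $\beta$ a *fixed point* if it minimizes $E_n(\alpha(\beta),\cdot)$.

The profile $\overline E_n(\beta)=\min_\alpha E_n(\alpha,\beta)$ is convex, is coercive under (A2) below, and does not increase along (1). Every cluster point $\beta^*$ of (1) is a fixed point. Indeed, $E_n(\alpha(\beta^{(l)}),\beta)\ge\overline E_n(\beta^{(l+1)})\ge\overline E_n(\beta^*)$ for every $\beta$, and we can pass to the limit along a subsequence.

### 2.1 Notation

Limits are taken as $N\to\infty$, with $T$ either fixed or tending to infinity at any rate. We suppose that $k<T$. The abbreviation w.h.p. means "with probability tending to one", and $c,C$ are positive constants. The norm $\|\cdot\|$ is Euclidean. We write
$$
\psi(r)=\tau-1\{r<0\},\qquad \Upsilon=\frac1n\sum_{i,t}x_{it}x_{it}^\top,\qquad \|e\|_\Upsilon^2=e^\top\Upsilon e,\qquad \delta_n=n^{-1/2}+T^{-1}.
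$$

### 2.2 Assumptions

**(A1)** The errors are i.i.d. with distribution function $F$, and $F(0)=\tau$. Their density $f$ is bounded, continuous and positive on $\mathbb R$.

**(A2)** We have $\|x_{it}\|\le C$, $\Upsilon\succeq cI$, and $\sum_tx_{it}=0$ for each $i$.

**(A3)** We have $0\le\lambda_{2n}=o(\sqrt n)$ and $\lambda_{1n}\widetilde\omega_j=o_P(\sqrt n)$ for $j\in\mathcal A^0$. For $j\notin\mathcal A^0$, $\lambda_{1n}\widetilde\omega_j/n\to\infty$ in probability.

No moment of the errors is required. The centring in (A2) is obtained by absorbing the level means into the $\alpha_i^0$. Assumption (A3) holds for $\widetilde\omega_j=\|\widetilde\beta_j\|^{-\gamma}$, with $\widetilde\beta$ root-$n$ consistent, under the conditions of Ciuperca (2018) for fixed $g$: $\lambda_{1n}+\lambda_{2n}=o(\sqrt n)$ and $n^{\gamma/2-1}\lambda_{1n}\to\infty$. The unpenalized case is included by putting all groups in $\mathcal A^0$.

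The loss is $Cn$-Lipschitz in $\beta$. By (A3), w.h.p. every minimizer of $E_n(\alpha,\cdot)$, for every $\alpha$, therefore vanishes outside $\mathcal A^0$. We consider starting points that also vanish there, such as $0$ or a selection-consistent estimator. **From now on, all vectors and matrices are restricted to $\mathcal A^0$**, and $d=p|\mathcal A^0|$. After this restriction, $P_n$ is $o_P(\sqrt n)$-Lipschitz on bounded sets. The oracle property reduces to centred asymptotic normality at rate $\sqrt n$.

## 3. Asymptotic properties

The first result is a benchmark. The profile loss is a rank dispersion in the sense of Jaeckel (1972), and the proof follows the asymptotic linearity method of Jurečková (1971). For more general panel models, where conditions relating $N$ and $T$ are imposed, see Kato et al. (2012) and Galvao et al. (2020).

**Theorem 3.1.** *Under (A1)–(A3), $\sqrt n\,\Upsilon^{1/2}(\widehat\beta-\beta^0)$ converges in law to $\mathcal N(0,\sigma^2I)$. If $T\to\infty$, then $\sigma^2=\tau(1-\tau)/f(0)^2$. If $T$ is fixed, then $\sigma^2\in(0,\infty)$ depends only on $T$, $\tau$ and $f$.*

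To describe the algorithm, define
$$
h_n(e)=\frac1{2n}\sum_{i,t}|x_{it}^\top e|,\qquad
\Pi_n(b)=\operatorname*{arg\,min}_\beta\Big\{\frac{f(0)}2\|\beta-\widehat\beta\|_\Upsilon^2+\frac1T\,h_n(\beta-b)\Big\}. \tag{2}
$$
The optimality condition for (2) says that $\Pi_n$ is the projection, in the norm $\|\cdot\|_\Upsilon$, onto the convex set
$$
\mathcal K_n=\widehat\beta+\frac{\Upsilon^{-1}}{2Tf(0)}\Big\{\frac1n\sum_{i,t}c_{it}x_{it}:\ |c_{it}|\le1\Big\}.
$$
By (A2), $c\|e\|\le h_n(e)\le C\|e\|$. Thus $\mathcal K_n$ lies between two balls centred at $\widehat\beta$ with radii of order $1/T$.

**Theorem 3.2.** *Suppose that (A1)–(A3) hold and $T\to\infty$.*

*(i) The Hausdorff distance between $\mathcal K_n$ and the set of all fixed points is $o_P(\delta_n)$.*

*(ii) For any starting point $b=\beta^0+O_P(\delta_n)$, which may depend on the data,*
$$
\sup_{l\ge1}\|\beta^{(l)}-\Pi_n(b)\|=o_P(\delta_n).
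$$

*(iii) If $N/T\to\infty$ and $b=\beta^0+o_P(1/T)$, then w.h.p. $\beta^{(l)}=b$ for all $l$.*

On the scale of $E_n$, the hidden penalty is $Nh_n(\beta-b)$, so its tuning parameter is the number of levels. For $d=1$, $\Pi_n$ soft-thresholds $\widehat\beta$ towards $b$. If the empirical law of the $x_{it}$ has an elliptical limit, then $h_n$ is asymptotically a multiple of $\|\cdot\|_\Upsilon$, which is a group LASSO penalty. By (iii), when $N/T\to\infty$ the algorithm returns any root-$n$ consistent starting point unchanged, however inefficient it is.

We next consider a fixed starting point $b$, such as $0$. Put $u=b-\beta^0$, define $q_i$ by $T^{-1}\sum_tF(q_i+x_{it}^\top u)=\tau$, and set
$$
\pi_{it}=F(q_i+x_{it}^\top u),\qquad \bar f_i=\frac1T\sum_tf(q_i+x_{it}^\top u),\qquad \kappa_i=\frac{f(q_i)}{\bar f_i},
$$
$$
D_n=\frac1n\sum_{i,t}f(q_i)x_{it}x_{it}^\top,\qquad Z_n(u)=\frac1n\sum_{i,t}x_{it}\psi(\varepsilon_{it}-q_i).
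$$
Finally, let
$$
M_n=\operatorname*{arg\,min}_v\Big\{\frac12v^\top D_nv-Z_n(u)^\top v+\frac1{nT}\sum_{i,t}\kappa_i\,\rho_{\pi_{it}}\big(x_{it}^\top(v-u)\big)\Big\}. \tag{3}
$$

**Theorem 3.3.** *Suppose that (A1)–(A3) hold, $T\to\infty$, and $b$ is fixed. Then*
$$
\beta^{(1)}=\beta^0+M_n+o_P(\delta_n),\qquad \sup_{l\ge2}\|\beta^{(l)}-\Pi_n(\beta^0+M_n)\|=o_P(\delta_n).
$$

**Corollary 3.4.** *In Theorem 3.3, let $b\ne\beta^0$, and let $l_n\ge2$ be any number of iterations, possibly random. Then*
$$
\sqrt n\,(\beta^{(l_n)}-\widehat\beta)\xrightarrow{P}0\quad\Longleftrightarrow\quad N/T\to0 .
$$
*If $N/T\to\infty$, then w.h.p. $c/T\le\|\beta^{(l_n)}-\beta^0\|\le C/T$, so the root-$n$ rate is lost.*

When the indicators of the levels are normalized, Assumption (A3) of Ciuperca (2018) becomes $N/T\to0$. In this model her condition is thus unnecessary for the estimator and sharp for block descent.

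For fixed $T$, even consistency fails.

**Theorem 3.5.** *Suppose that (A1)–(A3) hold and $T$ is fixed. For every $R>0$ there is $r>0$ such that w.h.p. the following holds for all $b$ with $\|b-\beta^0\|\le R$.*

*(i) If $\|b-\beta^0\|\le r$, then $\beta^{(l)}=b$ for all $l$.*

*(ii) If $\|b-\beta^0\|>r$, then $\|\beta^{(l)}-\beta^0\|>r$ for all $l$.*

**Remark 3.6.** Put $\vartheta=\tau T-k+1\in(0,1]$. As a function of $\alpha_i$, the loss has one-sided slopes at most $-\vartheta$ and at least $1-\vartheta$ at $\alpha_i(\beta)$. A convex penalty on the factor effects, with partial slopes smaller than $\min(\vartheta,1-\vartheta)$ in absolute value at the iterates, therefore leaves (1) unchanged.

## 4. Algorithm

The hidden penalty comes from the zero residuals, and it disappears if they are not created.

---

*Step 0.* Choose any $\beta^{(0)}$.

*Step $l+1$.*

- For each $i$, let $\alpha_i$ be the **average of the $k$th and $(k+1)$th** smallest values of $Y_{it}-x_{it}^\top\beta^{(l)}$.
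- Let $\beta^{(l+1)}$ minimize $E_n(\alpha,\cdot)$.

---

**Theorem 4.1.** *Suppose that (A1)–(A3) hold. From every starting point the iterates of this algorithm are bounded, and any choice of cluster point $\beta^*$ has the oracle property. If $T\to\infty$, or if $\tau T$ is an integer, then*
$$
\beta^*-\widehat\beta=o_P(n^{-1/2}),
$$
*uniformly over starting points and cluster points.*

No relation between $N$ and $T$ is required.

## 5. Examples

### 5.1 Two treatments

Let $\tau=1/2$ and let $f$ be symmetric. In each level, let $x_{it}$ take the values $\pm1$ equally often, with one value $0$ if $T$ is odd. Start (1) from $b=0$, with $\beta^0>0$. Then $q_i=0$ and $\bar f_i\to f(\beta^0)$. As $T\to\infty$, Theorem 3.3 gives, uniformly in $l\ge2$,
$$
\beta^{(l)}=\widehat\beta-\frac1T\min\Big\{\frac{1-F(\beta^0)}{f(\beta^0)},\ \frac1{2f(0)}\Big\}+o_P(\delta_n).
$$
For Laplace errors the shrinkage is constant, as for the LASSO, and equals $\sqrt{N/T}$ standard errors. With $N=4T$, the usual 95% interval then has limiting coverage about 48%. For standard normal errors the shrinkage behaves like $1/(T\beta^0)$ for large $\beta^0$, as for the adaptive LASSO with $\gamma=1$.

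### 5.2 Median polish

Consider the table $Y_{it}=\alpha_i^0+b_t^0+\varepsilon_{it}$. Median polish starts with zero column effects and alternately subtracts row medians and column medians, beginning with the rows. The median of an even number of values is the average of the two middle ones. Let $b^{(l)}$ be the column effects after $l$ iterations, and put $\operatorname{osc}(u)=\max_tu_t-\min_tu_t$.

**Theorem 5.1.** *Suppose that (A1) holds with $\tau=1/2$, that $T\ge2$ is fixed, and that $N\to\infty$.*

*(i) If $T$ is odd and $b^0$ is not constant, there is $r>0$ such that w.h.p. $\inf_l\operatorname{osc}(b^{(l)}-b^0)\ge r$.*

*(ii) If $T$ is even, all cluster points of the centred column effects are within $o_P(N^{-1/2})$ of the centred least absolute deviations estimator.*

By Theorem 3.1, the least absolute deviations estimator is root-$N$ consistent for both parities.

## 6. Proofs

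We use the coordinates $u,v$ for $\beta-\beta^0$. Put $z_{it}(u)=\varepsilon_{it}-x_{it}^\top u$, and let $A_i(u)$ be the $k$th smallest of these values in level $i$. An iteration from $u$ minimizes over $v$ the sum of $P_n(\beta^0+v)/n$ and
$$
Q(u,v)=\frac1n\sum_{i,t}\rho_\tau\big(z_{it}(v)-A_i(u)\big).
$$
Rank the $z_{it}(u)$ within each level, breaking ties by index. Define
$$
W^m_{it}(u)=1\{\text{rank of }z_{it}(u)>m\},\qquad I_{it}=W^{k-1}_{it}-W^k_{it},
$$
$$
J_{it}(u,v)=(1-I_{it}(u))\,1\{z_{it}(v)<A_i(u)\}.
$$
Separating the observations of rank $k$ gives $Q(u,v)=Q^\circ(u,v)+H(u,v-u)$, where
$$
H(u,e)=\frac1n\sum_{i,t}I_{it}(u)\rho_\tau(-x_{it}^\top e).
$$
The function $Q^\circ(u,\cdot)$ is convex, with subgradient $-\Psi(u,v)$, where
$$
\Psi(u,v)=\frac1n\sum_{i,t}x_{it}\big[\tau(1-I_{it}(u))-J_{it}(u,v)\big].
$$

We also need to count zero residuals. Almost surely, for all $(\alpha,\beta)$, the numbers $\nu_i$ of zero residuals in the levels satisfy
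$$
\sum_i(\nu_i-1)_+\le d. \tag{4}
$$
Otherwise a vector of $d+1$ linearly independent differences of errors, which has a density, would lie in one of finitely many fixed subspaces of dimension at most $d$.

**Lemma 6.1.** *Let $n^{-1/2}\le\delta\to0$, let $K$ be fixed, and let $c_{it}$ be bounded and deterministic. Let $V$ be one of $W^{k-1},W^k,I,J$, and put $\Delta_{it}=V_{it}(u,v)-V_{it}(0,0)$. Then*
$$
\sup_{\|u\|,\|v\|\le K\delta}\Big|\frac1n\sum_{i,t}c_{it}(\Delta_{it}-\mathbb E\Delta_{it})\Big|=o_P(\delta).
$$

**Proof.** Fix a level and omit $i$. Let $L_t(u)\le U_t(u)$ be the order statistics of ranks $k-1$ and $k$ among $(z_s(u))_{s\ne t}$, with $L_t=-\infty$ if $k=1$. Apart from equalities, $V_t(u,v)$ is determined by comparing $\varepsilon_t$ with the four thresholds
$$
L_t(u)+x_t^\top u,\quad U_t(u)+x_t^\top u,\quad L_t(u)+x_t^\top v,\quad U_t(u)+x_t^\top v .
$$
These are independent of $\varepsilon_t$, and the finite ones are $C$-Lipschitz in $(u,v)$. Hence $\sum_t|\Delta_t|\le\Lambda$, where $\Lambda$ counts the $t$ for which $\varepsilon_t$ is within $C\delta$ of $L_t(0)$ or $U_t(0)$. Since $f$ is bounded, $\mathbb E\Lambda\le CT\delta$.

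Consider ordered pairs $t\ne t'$ that are both counted. At most $2\Lambda$ of them have $\varepsilon_{t'}\in\{L_t(0),U_t(0)\}$. For any other pair, both errors are within $2C\delta$ of an order statistic of rank $k-2$, $k-1$ or $k$ of the remaining $T-2$ errors. This has probability $O(\delta^2)$. Therefore $\mathbb E\Lambda^2\le C(T\delta+T^2\delta^2)$. The levels are independent, so for fixed $(u,v)$ the average in the lemma has variance at most $C(\delta/n+\delta^2/N)=o(\delta^2)$.

Cover the parameter set by a bounded number of balls of radius $\eta\delta$, with $\eta<1$. On one ball, $V_{it}$ is constant unless $\varepsilon_{it}$ is within $C\eta\delta$ of a threshold at the centre. The proportion of such observations has mean at most $C\eta\delta$, and its variance is $o(\delta^2)$ by the same bound on $\Lambda$. Letting $\eta\to0$ proves the lemma. ∎

Put $S_m(u)=n^{-1}\sum_{i,t}x_{it}W^m_{it}(u)$ and $S=(1-\vartheta)S_{k-1}+\vartheta S_k$. Since
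$$
\min_a\sum_t\rho_\tau(z_t-a)=\tau\sum_tz_t-\sum_{j<k}z_{(j)}-\vartheta z_{(k)},
$$
the vector $-S(u)$ is a subgradient of the unpenalized profile divided by $n$.

Let $\varepsilon_{m:T-1}$ be the $m$th smallest of $T-1$ errors. Define $\phi_m=\frac T{T-1}\mathbb Ef(\varepsilon_{m:T-1})$, $\phi_0=0$, and $\phi=(1-\vartheta)\phi_{k-1}+\vartheta\phi_k>0$.

**Lemma 6.2.** *Let $m\in\{k-1,k\}$.*

*(a) As $u\to0$, $\mathbb ES_m(u)=-\phi_m\Upsilon u+o(\|u\|)$, uniformly over designs satisfying (A2).*

*(b) We have $S_m(0)=O_P(n^{-1/2})$. If $T\to\infty$, then $\phi_m\to f(0)$ and $S_m(0)=Z_n(0)+o_P(n^{-1/2})$.*

*(c) Let $0\le\epsilon_n\to0$. Uniformly over all $u$ such that $\overline E_n/n$ has a subgradient of norm at most $\epsilon_n$ at $\beta^0+u$,*
$$
u=(\phi\Upsilon)^{-1}S(0)+O_P(\epsilon_n)+o_P(n^{-1/2}).
$$
*The same holds for the profile with quantile index $k/T$, with $S_k,\phi_k$ in place of $S,\phi$.*

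**Proof.** (a) The case $m=0$ is trivial. Fix a level and $t\ne t'$, and write $s_t=x_t^\top u$. Let $O_-\le O_+$ be the order statistics of ranks $m-1$ and $m$ of the other $T-2$ values $z_s(u)$, taken infinite when they do not exist. Let $[y]$ be the point of $[O_-,O_+]$ nearest to $y$. For an independent error $\varepsilon$, put $\Gamma(s,s')=\mathbb EF([\varepsilon-s']+s)$.

Then $\mathbb EW_t^m=1-\Gamma(s_t,s_{t'})$ and $\mathbb EW_{t'}^m=1-\Gamma(s_{t'},s_t)$. Moreover,
$$
(\partial_1-\partial_2)\Gamma(s,s')=\mathbb E\Big[f([\varepsilon-s']+s)\big(1+1\{O_-<\varepsilon-s'<O_+\}\big)\Big].
$$
As $u,s,s'\to0$, this is $\phi_m+o(1)$. For fixed $T$ this follows from dominated convergence and exchangeability. For $T\to\infty$, both $O_-$ and $O_+$ tend to $0$ in probability, so the expression and $\phi_m$ both tend to $f(0)$. Hence
$$
\mathbb E(W^m_t-W^m_{t'})=-(s_t-s_{t'})(\phi_m+o(1)).
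$$
By centring, $\sum_tx_ta_t=(2T)^{-1}\sum_{t,t'}(x_t-x_{t'})(a_t-a_{t'})$ for any numbers $a_t$. This gives (a).

(b) If $(\xi_t)$ is exchangeable and $\sum_tc_t=0$, then
$$
\mathbb E\Big(\sum_tc_t\xi_t\Big)^2=\tfrac12\,\mathbb E(\xi_1-\xi_2)^2\sum_tc_t^2 . \tag{5}
$$
Apply this to $\xi_t=W_t^m(0)$. Then apply it to $\xi_t=W_t^m(0)-1\{\varepsilon_t\ge0\}$, which tends to $0$ in $L^2$ when $T\to\infty$.

(c) Put $u^*=(\phi\Upsilon)^{-1}S(0)$ and $\delta=n^{-1/2}+\epsilon_n$. By (a), Lemma 6.1 and (A3), $\overline E_n/n$ has a subgradient $\phi\Upsilon(u-u^*)+o_P(\delta)$, uniformly for $\|u\|\le K\delta$. Fix $\eta>0$ and a large $C$. On the sphere of radius $C\epsilon_n+\eta\delta$ around $u^*$, the outward component of this subgradient exceeds $\epsilon_n$ w.h.p. By convexity, the same is true of every subgradient outside the sphere. ∎

The next lemma measures the dependence between an error and the fitted effect of its own level. Fix a level, and put
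$$
B_t(y)=\sum_{s\ne t}1\{z_s(u)\le y\},\qquad \chi_t(y)=\mathbb P(B_t(y)=k-1),\qquad e_t=1\{x_t^\top(v-u)\le0\}.
$$

**Lemma 6.3.** *For all $u,v$,*
$$
\mathbb P\big(z_t(v)<A(u)\big)=\mathbb EF\big(A(u)+x_t^\top v\big)+\int f(y+x_t^\top v)\big[F(y+x_t^\top u)-e_t\big]\chi_t(y)\,dy. \tag{6}
$$
*If $T\to\infty$, then uniformly over levels, $t$, bounded $u$ and $\|v\|\le K\delta_n$,*
$$
\mathbb P\big(z_t(v)<A(u)\big)=\mathbb EF(A(u))+f(q)x_t^\top v+\frac{\kappa(\pi_t-e_t)}T+o(\delta_n), \tag{7}
$$
$$
\mathbb EI_t(u)=\frac{f(q+x_t^\top u)}{T\bar f}+o(1/T). \tag{8}
$$

**Proof.** Given $z_t(v)=y$, the event $A(u)>y$ is the event $B_t(y)+e_t\le k-1$. Its probability is $\mathbb P(B_t(y)\le k-1)-e_t\chi_t(y)$. Without conditioning,
$$
\mathbb P(A(u)>y)=\mathbb P(B_t(y)\le k-1)-F(y+x_t^\top u)\chi_t(y).
$$
Subtracting and integrating against $f(y+x_t^\top v)$ gives (6).

Now let $T\to\infty$. We have $|q|\le C\|u\|$, and Hoeffding's inequality gives, for $0<\eta\le1$,
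$$
\mathbb P(|A(u)-q|>\eta)+\sup_{|y-q|>\eta}\chi_t(y)\le Ce^{-cT\eta^2}. \tag{9}
$$
For $|y-q|\le1$, let $B$ be the count of values $z_s(u)\le y$ with both $t$ and $t'$ omitted. Its success probabilities are bounded away from $0$ and $1$. Fourier inversion therefore gives
$$
|\chi_t(y)-\chi_{t'}(y)|\le|\mathbb P(B=k-1)-\mathbb P(B=k-2)|\le\int_{-\pi}^{\pi}|\theta|e^{-cT\theta^2}d\theta\le\frac CT .
$$
Also $\mathbb EI_{t'}(u)=\int f(y+x_{t'}^\top u)\chi_{t'}(y)\,dy$, and these probabilities sum to one. Consequently
$$
1=\int_{|y-q|\le\eta}\ \sum_{t'}f(y+x_{t'}^\top u)\,\chi_t(y)\,dy+O(\eta)+o(1).
$$
Let $T\to\infty$ and then $\eta\to0$. Together with (9), this shows that
$$
T\int\varphi\,\chi_t=\varphi(q)/\bar f+o(1),
$$
uniformly over any family of functions $\varphi$ that is bounded in $L^1$ and $L^\infty$ and locally equicontinuous. This proves (8) and evaluates the integral in (6). Finally, (9) and (A1) give $\mathbb EF(A+s)=\mathbb EF(A)+f(q)s+o(|s|)$ as $s\to0$, and (7) follows. ∎

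**Proof of Theorem 3.1.** Lemma 6.2(c) with $\epsilon_n=0$ gives
$$
\widehat u:=\widehat\beta-\beta^0=(\phi\Upsilon)^{-1}S(0)+o_P(n^{-1/2}).
$$
For fixed $T$, $nS(0)$ is a sum of $N$ independent, bounded, centred vectors. By (5), its covariance is a positive constant times $n\Upsilon$. For $T\to\infty$, Lemma 6.2(b) gives
$$
\widehat u=(f(0)\Upsilon)^{-1}Z_n(0)+o_P(n^{-1/2}). \tag{10}
$$
The Lindeberg theorem applies in both cases. ∎

**Proof of Theorem 3.2.** Translate $\mathcal K_n$ and $\Pi_n$ by $-\beta^0$. In this proof, balls and inner products refer to $\|\cdot\|_\Upsilon$. The support function of the symmetric set $\mathcal K_n-\widehat u$ is $s(e)=h_n(e)/(Tf(0))$.

*Step 1: localization.* At a fixed point with residuals $r_{it}$, there are $a_{it}\in\partial\rho_\tau(r_{it})$ such that $\sum x_{it}a_{it}\in\partial P_n$. Whenever $r_{it}\ne0$,
$$
a_{it}=\tau-1+(1-\vartheta)W_{it}^{k-1}+\vartheta W^k_{it}.
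$$
By (4), at most $N+d$ residuals vanish. Thus $\overline E_n/n$ has a subgradient of norm at most $C/T$ at every fixed point. By Lemma 6.2(c), all fixed points are $O_P(\delta_n)$.

Choose $K$ so that, with probability as close to one as desired, the ball of radius $K\delta_n/2$ around $0$ contains $\mathcal K_n$, the starting point and all fixed points.

*Step 2: expansion of one iteration.* Let $u,v$ range over the ball of radius $K\delta_n$. Then $q_i\to0$, $\kappa_i\to1$ and $\pi_{it}\to\tau$ uniformly. By (8), $\mathbb EI_{it}(u)=1/T+o(1/T)$. By (7),
$$
\mathbb EJ_{it}(u,v)=\mathbb P\big(z_{it}(v)<A_i(u)\big)-(1-e_{it})\mathbb EI_{it}(u)
=\mathbb EF(A_i(u))+\frac{\tau-1}T+f(0)x_{it}^\top v+o(\delta_n).
$$
The terms that do not depend on $t$ disappear from $\Psi$ by centring. Also $\Psi(0,0)=\tau S_k(0)+(1-\tau)S_{k-1}(0)$. Lemmas 6.1 and 6.2(b), with (10), now give, uniformly,
$$
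\Psi(u,v)=f(0)\Upsilon(\widehat u-v)+o_P(\delta_n).
$$

For a fixed unit vector $e$, centring gives $\mathbb EH(0,e)=h_n(e)/T$, and the variance of $H(0,e)$ is $O(N/n^2)$. By Lemma 6.1 and (8), $H(u,e)=h_n(e)/T+o_P(\delta_n)$ uniformly in $u$. This is also uniform over unit vectors $e$, because $H(u,\cdot)$ and $h_n/T$ are $C/T$-Lipschitz.

Put $G_u(v)=[Q(u,v)+P_n(\beta^0+v)/n]/f(0)$, and fix a small $\epsilon>0$. Integrate the subgradient of $Q^\circ$ from $u$ to $v$ and use (A3). We find that w.h.p., for all $u,v$ in the ball,
$$
\Big|G_u(v)-G_u(u)-\tfrac12\|v-\widehat u\|_\Upsilon^2+\tfrac12\|u-\widehat u\|_\Upsilon^2-s(v-u)\Big|\le\epsilon\delta_n\|v-u\|_\Upsilon . \tag{11}
$$
The approximating function of $v$ is $1$-strongly convex with minimizer $\Pi_n(u)$, and the error is at most $2K\epsilon\delta_n^2$. Since $G_u$ is convex, each of its global minimizers $u^+$ satisfies
$$
\|u^+-\Pi_n(u)\|_\Upsilon\le3\sqrt{K\epsilon}\,\delta_n . \tag{12}
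$$
In particular, all iterates stay in the ball.

*Step 3: the errors do not accumulate.* We use Fejér monotonicity, as in the theory of projection algorithms (Bauschke and Borwein, 1996). Call $y$ *deep* if $\mathcal K_n$ contains the ball of radius $\epsilon\delta_n$ around $y$. For such $y$,
$$
s(e)\ge\langle\widehat u-y,e\rangle+\epsilon\delta_n\|e\|_\Upsilon\quad\text{for all }e .
$$
Insert this in (11) with $v=u^+$, and use $G_u(u^+)\le G_u(u)$. The error terms cancel, leaving
$$
\|u^+-y\|_\Upsilon\le\|u-y\|_\Upsilon . \tag{13}
$$
Taking $u=y$ shows that the algorithm does not move from a deep point.

The set $\mathcal K_n$ contains a ball of radius $c_0/T$ around $\widehat u$. There are two cases.

- Suppose that $c_0/T\ge\sqrt\epsilon\,\delta_n$. For $y\in\mathcal K_n$, the point $\widehat u+(1-\sqrt\epsilon)(y-\widehat u)$ is deep and lies within $C\sqrt\epsilon\,\delta_n$ of $y$. Apply this to the projection of the starting point. By (12) for the first iteration and (13) afterwards, all iterates with $l\ge1$ remain within $C_K\sqrt\epsilon\,\delta_n$ of that projection.
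- Suppose that $c_0/T<\sqrt\epsilon\,\delta_n$. Then $\mathcal K_n$ has diameter at most $C\sqrt\epsilon\,\delta_n$, and (12) alone gives the same conclusion.

Since $\epsilon$ is arbitrary, (ii) follows.

By (12), every fixed point is within $3\sqrt{K\epsilon}\,\delta_n$ of $\mathcal K_n$. Conversely, every point of $\mathcal K_n$ is within $C\sqrt\epsilon\,\delta_n$ of a fixed point, namely a deep point in the first case and $\widehat u$ in the second. This proves (i). Under the conditions of (iii), $\delta_n\sim1/T$ and the starting point is deep w.h.p. ∎

**Proof of Theorem 3.3.** Let $v$ be deterministic with $\|v\|\le K\delta_n$. We first show that, in each level,
$$
\sum_tx_t\big[1\{\varepsilon_t<A+x_t^\top v\}-1\{\varepsilon_t<q\}\big],\qquad A=A(u), \tag{14}
$$
has variance $o(T)$, uniformly. Replace $A$ by a number $a$. The resulting sum has mean $m(a)=\sum_tx_tF(a+x_t^\top v)$. Write it as $m(a)+\zeta(a)$.

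For $|a-q|\le T^{-1/4}$, only errors within $T^{-1/4}+C\delta_n$ of $q$ contribute to the sum. Symmetrize, and order the terms by $\varepsilon_t-x_t^\top v$. Conditionally on the errors, the process in $a$ is then a fixed Rademacher sum plus successive partial sums. Doob's inequality gives
$$
\mathbb E\sup_{|a-q|\le T^{-1/4}}\|\zeta(a)\|^2\le CT(T^{-1/4}+\delta_n)=o(T).
$$
On the same interval, $m'(a)=\sum_tx_t[f(a+x_t^\top v)-f(a)]=o(T)$. By (9), $\mathbb E\min\{(A-q)^2,1\}=O(1/T)$, and the event $|A-q|>T^{-1/4}$ has probability at most $Ce^{-c\sqrt T}$. All the sums are bounded by $CT$. Hence (14) differs from $m(q)$ by a vector with second moment $o(T)$, as claimed.

Sum over the independent levels and use (7). The subgradient $n^{-1}\sum x_{it}1\{z_{it}(v)<A_i(u)\}$ of $Q(u,\cdot)$ at $v$ equals
$$
D_nv-Z_n(u)+\frac1{nT}\sum_{i,t}\kappa_ix_{it}(\pi_{it}-e_{it}),
$$
up to an error whose $L^2$ norm is $o(\delta_n)$, uniformly in $v$. The displayed vector is a subgradient of the function in (3).

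Integrate from $0$ to $v=\delta_nw$, divide by $\delta_n^2$, and use (A3). The increments of the objective of the first iteration and of the function in (3) then differ by $o_P(1)$ for each $w$. Both are convex in $w$ and bounded in probability at each point. They therefore have $O_P(1)$ Lipschitz constants on compact sets, so the approximation is locally uniform. This is the convexity argument of Pollard (1991).

Since $D_n\succeq cI$ and $M_n=O_P(\delta_n)$, we obtain $\beta^{(1)}=\beta^0+M_n+o_P(\delta_n)$. The second assertion follows from Theorem 3.2(ii), started at $\beta^{(1)}$, because $\Pi_n$ is nonexpansive. ∎

**Proof of Corollary 3.4.** If $N/T\to0$, then $\delta_n\sim n^{-1/2}$ and $\mathcal K_n$ has diameter $o(n^{-1/2})$. Theorem 3.3 gives the equivalence.

For the converse, the optimality condition for (3) is
$$
D_nM_n=Z_n(u)+\frac{w_n}T,\qquad w_n=\frac1n\sum_{i,t}\kappa_ix_{it}(e^*_{it}-\pi_{it}).
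$$
Here $e^*_{it}\in[0,1]$, and $e^*_{it}=1\{x_{it}^\top u>0\}$ whenever $|x_{it}^\top u|>|x_{it}^\top M_n|$. The $\pi_{it}$ are bounded away from $0$ and $1$, and $\kappa_i\ge c$. Since $u\ne0$ and $M_n=o_P(1)$, it follows that $u^\top w_n\ge c_1>0$ w.h.p. By (10), w.h.p.,
$$
u^\top D_n(M_n-\widehat u)\ge\xi_n+c_1/T+o_P(n^{-1/2}),
$$
where $\xi_n=u^\top[Z_n(u)-D_n(f(0)\Upsilon)^{-1}Z_n(0)]$ has mean zero and variance $O(1/n)$.

Along a subsequence with $N/T\ge c$, this variance is $O(T^{-2})$ and $\delta_n=O(1/T)$. By Cantelli's inequality, $\mathbb P(\xi_n\ge-c_1/(2T))$ is bounded away from zero. It tends to one if $N/T\to\infty$. On this event, apart from an event of vanishing probability, $\|M_n-\widehat u\|_\Upsilon\ge c/T$.

Finally, $\|\Pi_n(\beta)-\widehat\beta\|_\Upsilon\ge\min\{\|\beta-\widehat\beta\|_\Upsilon,\,c_0/T\}$ for every $\beta$. Together with Theorems 3.1 and 3.3 and the bound $C/T$ on the diameter of $\mathcal K_n$, this proves the remaining claims. ∎

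**Proof of Theorem 3.5.** Constants may now depend on $T$ and $R$. The function $Q(u,v)-Q(0,0)$ is an average of $N$ independent, uniformly Lipschitz functions vanishing at the origin. It is therefore within $o_P(1)$ of its mean, uniformly on compact sets.

*The iterates are bounded.* By Lemma 6.2(a), $\mathbb E[Q(u,u)-Q(0,0)]\ge c$ on a small fixed sphere. The profile $Q(u,u)$ is convex, so w.h.p. $Q(u,u)-Q(0,0)\ge c\|u\|$ outside that sphere. The penalty is nonnegative, and it is $o_P(n)$ at the starting points. Since $\overline E_n$ does not increase, all iterates lie in a ball of fixed radius $R'$.

*Points near the truth do not move.* Let $\|u\|\le r_1$. The ranks at $u$ and at $0$ agree, without ties, in every level whose errors are more than $Cr_1$ apart. The other levels form a proportion at most $Cr_1+o_P(1)$. Moreover, $\Psi(0,0)=o_P(1)$ and $H(0,e)=h_n(e)/T+o_P(1)\|e\|$. Uniformly in $u$ and $e$, therefore,
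$$
Q(u,u+e)-Q(u,u)\ge H(u,e)-\Psi(u,u)^\top e\ge(c-Cr_1-o_P(1))\|e\|.
$$
The subgradients of $P_n/n$ at these points are $o_P(1)$. For small $r_1$, w.h.p. each such $u$ is thus the unique minimizer in the iteration started from $u$.

*Other points do not land near the truth.* Let $r_1\le\|u\|\le R'$ and $0<s<1$. Apply (6) with $v=su$, for which $e_{it}=1\{x_{it}^\top u\ge0\}$, to
$$
\frac d{ds}\mathbb E[Q(u,su)-Q(u,0)]=\frac1n\sum_{i,t}x_{it}^\top u\ \mathbb P\big(z_{it}(su)<A_i(u)\big).
$$
By centring, the first term of (6) contributes at most $Cs$. In the second term, $x_{it}^\top u\,[F(y+x_{it}^\top u)-e_{it}]$ is nonpositive for all $y$. For $y\in[0,1]$ it is at most $-c|x_{it}^\top u|$, and the other factors of the integrand are bounded below. The derivative is thus at most $Cs-c$.

For a small fixed $s$, w.h.p. $Q(u,su)\le Q(u,0)-c'$ for all these $u$. The next iterate $u^+$ then satisfies $Q(u,u^+)\le Q(u,0)-c'+o_P(1)$. Since $Q$ is Lipschitz, w.h.p. $\|u^+\|\ge r_2$ for a constant $r_2>0$. The theorem follows with $r=\min(r_1,r_2/2)$. ∎

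**Proof of Theorem 4.1.** By centring, changing the quantile index changes $E_n$ by a term that does not depend on $\beta$. For the index $k/T$, the average of the $k$th and $(k+1)$th order statistics minimizes the loss in $\alpha_i$. The algorithm is therefore exact block descent for that index. The argument of Section 2 shows that its iterates are bounded and that its cluster points are fixed points of the modified iteration.

At such a point there are $a_{it}\in\partial\rho_{k/T}(r_{it})$ with $\sum x_{it}a_{it}\in\partial P_n$, and $a_{it}=k/T-1+W_{it}^k$ whenever $r_{it}\ne0$. A level can contain a zero residual only if the two averaged order statistics coincide, and then it contains at least two. By (4), at most $2d$ residuals vanish in the whole sample.

The penalized profile with index $k/T$, divided by $n$, thus has a subgradient of norm at most $C/n$. Lemma 6.2(c) gives, uniformly,
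$$
\beta^*-\beta^0=(\phi_k\Upsilon)^{-1}S_k(0)+o_P(n^{-1/2}).
$$
Asymptotic normality follows as in Theorem 3.1. If $\tau T$ is an integer, then $S=S_k$ and $\phi=\phi_k$, so this is the expansion of $\widehat\beta$. If $T\to\infty$, it agrees with (10) by Lemma 6.2(b). ∎

**Proof of Theorem 5.1.** Write the centred column effects as $x_t^\top\beta$, where the $x_t^\top$ are the rows of a $T\times(T-1)$ contrast matrix. This design satisfies (A2). The profile loss depends only on $\beta$, and it does not increase during median polish.

(ii) By the argument of Section 2, a cluster point minimizes the loss over all column effects, given its row medians. In particular it minimizes over the centred ones. For even $T$ it is therefore a fixed point of the algorithm of Section 4, and the preceding proof applies.

(i) Put $u=b^{(l)}-b^0$, and let $A_i(u)$ be the median of $(\varepsilon_{it}-u_t)_{t\le T}$. The next error vector is
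$$
u_t^+=\operatorname{median}_i\{\varepsilon_{it}-A_i(u)\}.
$$
This map commutes with the addition of constants and is $1$-Lipschitz in the supremum norm. As in the proof of Theorem 3.5, w.h.p. $\operatorname{osc}(u)\le R'$ at all iterations.

Suppose that $\operatorname{osc}(u)\le r_1$. After the row medians are subtracted, the proportions of positive and of negative residuals in any column are each at most
$$
\frac{T-1}{2T}+Cr_1+o_P(1),
$$
uniformly in $u$. For small $r_1$ these are below $1/2$, and then $u^+=u$.

Now fix $u$ in the compact set $\{\min_tu_t=0,\ r_1\le\max_tu_t\le R'\}$, and let $v^*$ solve $\mathbb EF(A(u)+v^*)=1/2$. We have $\mathbb EF(A(0))=1/2$ and
$$
A(0)-\max_tu_t\le A(u)\le A(0),
$$
where each inequality is strict with positive probability. Hence $0<v^*<\max_tu_t$.

Identity (6) does not use centring, so we can apply it with shifts $u_t$ and $v^*$. For a column where $u_t$ is largest, $e_t=1$ and the integral is strictly negative. For a column where $u_t=0$, $e_t=0$ and the integral is strictly positive. By continuity there is $\eta>0$ such that, for these two columns respectively,
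$$
\mathbb P(\varepsilon_t-A(u)<v^*+\eta)<\tfrac12,\qquad \mathbb P(\varepsilon_t-A(u)<v^*-\eta)>\tfrac12 .
$$
The law of large numbers gives $\operatorname{osc}(u^+)\ge2\eta$ w.h.p. By the Lipschitz property, the lower bound $\eta$ holds throughout a fixed neighbourhood of $u$. A finite cover yields $r_2>0$ such that w.h.p. $\operatorname{osc}(u^+)\ge r_2$ on the whole compact set. The claim follows with $r=\min\{\operatorname{osc}(b^0),r_2\}$. ∎
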